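# The least entropy production of communication through an $N$-state system

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a channel whose symbols are steady states of an $N$-state system, switched suddenly and left to relax fully before each readout. Freitas, Harunari and Esposito showed that with independent inputs it produces at least $k_b$ of entropy per nat sent. We ask what it must produce when the inputs may be correlated. We minimize over all such channels, with any input alphabet, and over all codes without feedback. For every $N\ge2$ and every rate $0<R<\ln N$, the least entropy produced per use by the output system is within universal constant factors of $k_b\ln(1+\xi^2)$, where $\xi=R\sqrt{e^{2R}-1}/(N-e^R)$. As $R\to\infty$, a variational problem for the shape of one pulse gives the cost up to a factor $1+o(1)$, uniformly in $N$. If also $Re^R\ll N$, the cost is asymptotic to $(\pi e^3/4)k_bR^2e^{2R}/N^2$, and Gaussian pulses attain it. Any fixed positive budget per use supports the rate $\ln N-\ln\ln N+O(1)$, and no more.

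---

*Introduction*—Landauer argued that sending information has no unavoidable thermodynamic price [1]. Definite prices appear once the mechanism is specified [2–4]. Freitas, Harunari and Esposito [5] recently singled out a broad mechanism: each input selects a steady state of a physical system, and inputs are switched suddenly but held until the system has relaxed. For independent, identically distributed (i.i.d.) inputs, they proved that the entropy produced per use is at least $k_b$ times the mutual information. They also stressed that under detailed balance the whole cost comes from the switches.

A cost attached to switches rewards inputs that resemble their predecessors. Similar inputs give redundant readouts, however, unless the output system has many states among which to move. This suggests a question. Given only the number $N$ of output states, what is the least entropy production that allows reliable communication at rate $R$?

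In this Letter we answer it for codes without feedback, with the input alphabet left free. We determine the cost within universal constant factors for all $N$ and $R$, and asymptotically exactly for large $R$. The lower bounds apply to every fully relaxing $N$-state channel in the class of Ref. [5]. The upper bounds are attained under detailed balance.

*Channels and protocols*—We set $k_b=1$ and measure information in nats. An input $x$ selects a Markov dynamics on the states $y=1,\dots,N$, with steady state $\pi_{y|x}$. Let $p_t$ be the steady state selected at use $t$. We take relaxation to be complete, so that the readouts $Y_t\sim p_t$ are independent given the inputs. As in Ref. [5], only the dissipation of the output system is counted.

A switch then produces at least the relative entropy $D(p_t\|p_{t+1})$, with equality under detailed balance [5,6]. Every strictly positive $p$ is the equilibrium state of a detailed-balance dynamics, namely the one that jumps to $y$ at rate $\Gamma p(y)$. Its relaxation time $1/\Gamma$ does not depend on $p$.

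We therefore regard a codeword as a sequence $p_1,\dots,p_n$ with cost $\sum_tD(p_t\|p_{t+1})$. Let $\Sigma_N(R)$ be the infimum of the limiting mean cost per use, over sequences of codes with $n\to\infty$, rate at least $R$ and vanishing error probability.

A *protocol* is a stationary random sequence $(p_t)_{t\in\mathbb Z}$. Its cost and information rate are

$$
\sigma=\mathbb E\,D(p_0\|p_1),\qquad \mathcal R=\bar H-\mathbb E\,H(p_0),\tag{1}
$$

where $H$ is the Shannon entropy and $\bar H$ is the entropy rate of the readouts. Appendix A shows that

$$
\Sigma_N(R)=\inf\{\sigma:\ \mathcal R\ge R\}.\tag{2}
$$

For i.i.d. protocols, the bound of Ref. [5] reads $\sigma\ge\mathcal R$.

*Thermodynamic cost at all rates*—Define the gap to the maximal rate and a scaling variable,

$$
g=\ln N-R,\qquad \xi=\frac{R\sqrt{e^{2R}-1}}{N-e^R}=\frac{R\sqrt{1-e^{-2R}}}{e^g-1}.\tag{3}
$$

**Theorem 1.** *There is a universal constant $C$ such that, for all $N\ge2$ and $0<R<\ln N$,*

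$$
C^{-1}\ln(1+\xi^2)\ \le\ \Sigma_N(R)\ \le\ C\ln(1+\xi^2).\tag{4}
$$

The cost has order $R^3/N^2$ at low rate. It grows as $R^2e^{2R}/N^2$ until $\xi$ is of order one, and logarithmically in $\xi$ afterwards. We now derive the two main estimates. Appendix C completes the proof.

*A lower bound from prediction*—A cheap protocol changes slowly, so neighboring readouts help to predict $Y_0$. We predict from the later readouts, because $D(p_0\|p_1)$ heavily penalizes the sudden removal of a likely state.

For real $\ell\ge1$, put $\bar p_t=\ell^{-1}\sum_{j\ge0}(1-1/\ell)^jp_{t+j}$. Appendix B shows that

$$
\Delta\equiv\mathbb E\,D(p_0\|\bar p_1)\le2\ell^2\sigma .\tag{5}
$$

For $\ell=1$ we have exactly $\Delta=\sigma$.

The discounted counts $K(y)=\sum_{j\ge1}(1-1/\ell)^{j-1}\mathbf 1\{Y_j=y\}$ sum to $\ell$. Given the inputs, they have means $\Lambda(y)=\ell\bar p_1(y)$. For $b\ge1$, use the predictor $q(y)=[1+bK(y)]/(N+b\ell)$. Since $\bar H=H(Y_0|Y_1,Y_2,\dots)\le-\mathbb E\ln q(Y_0)$, we find, with $u=N/\ell$,

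$$
\mathcal R\le\Delta+\ln(u+b)+\mathbb E\sum_yp_0(y)\Big[\ln\Lambda(y)-\mathbb E_p\ln\big(1+bK(y)\big)\Big].\tag{6}
$$

Here $\mathbb E_p$ is the expectation given the inputs. The bracket is at most $0$ for $b=1$, and at most $\ln[2/(e\ln b)]$ for $b>1$ (Appendix B). Taking $b=1$ and $b=u$ gives

$$
\mathcal R\le\Delta+\ln(1+u),\tag{7}
$$

$$
\mathcal R\le\Delta+\ln\frac{4u}{e\ln u}\qquad(u>1).\tag{8}
$$

*Pulse trains*—A *shape* is a probability distribution $k$ on $\mathbb Z$ with $H(k)$ and $\kappa(k)$ finite, where

$$
\kappa(k)=\sum_jk_j\ln\frac{k_j}{k_{j+1}},\qquad c(k)=\sum_{i<j}k_ik_j .\tag{9}
$$

At each use the sender launches $w$ pulses of shape $k$, each on a uniformly random state. Precisely, a pulse has a label $\beta=(r,i)\in\mathbb Z\times\{1,\dots,w\}$, an independent uniform state $Z_\beta$, and weight $a_t(\beta)=k_{t-r}/w$ at use $t$. The protocol is $p_t(y)=\sum_\beta a_t(\beta)\mathbf 1\{Z_\beta=y\}$. It satisfies

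$$
\sigma\le\kappa(k),\qquad
\ln N-\mathcal R\le\ln w+H(k)+\frac{c(k)}{w}\ln\Big(1+\frac{N\|k\|_\infty}{w}\Big).\tag{10}
$$

To prove this, note that $p_t$ is the image of $a_t$ under $\beta\mapsto Z_\beta$. Data processing gives $D(p_0\|p_1)\le\kappa(k)$ and $H(p_0)\le\ln w+H(k)$.

Next write $Y_t=Z_{B_t}$, with labels $B_t\sim a_t$ independent of each other and of $Z$, and let $\mathcal S=\{B_t:t<0\}$. Given the past labels and readouts, $Y_0$ has law

$$
q(y)=\sum_{\beta\in\mathcal S}a_0(\beta)\mathbf 1\{Z_\beta=y\}+\frac{1-a_0(\mathcal S)}N .
$$

Conditioning reduces entropy, so $\ln N-\bar H\le\mathbb E\ln[Nq(Y_0)]$. Given all labels, $Nq(Y_0)$ has mean $1+(N-1)a_0(B_0)\mathbf 1\{B_0\in\mathcal S\}$. Moreover,

$$
\Pr(B_0\in\mathcal S)\le\sum_\beta\sum_{t<0}a_0(\beta)a_t(\beta)=\frac{c(k)}w .
$$

Jensen's inequality now gives Eq. (10).

*Exact cost at high rate*—In Eq. (10), adding pulses makes each readout noisier, while removing them makes it likelier that one pulse is read twice. The two losses balance at $w\approx c(k)R$, where the shape enters through

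$$
\Omega(k)=H(k)+\ln c(k).
$$

Writing $\langle\cdot\rangle$ for an average over finitely many shapes with arbitrary weights, define

$$
\Phi(\xi)=\inf\big\{\langle\kappa\rangle:\ \langle\Omega\rangle\le-\ln(e\xi)\big\}.\tag{11}
$$

Our second result is that, at high rate, no code improves on pulse trains to leading order.

**Theorem 2.** *As $R\to\infty$, uniformly in $N>e^R$,*

$$
\Sigma_N(R)=(1+o(1))\,\Phi(\xi).\tag{12}
$$

*The function $\Phi$ is continuous and strictly increasing, and*

$$
\Phi(\xi)\sim\frac{\pi e^3}{4}\,\xi^2\quad(\xi\to0),\qquad
\Phi(\xi)=\ln(e\xi)+o(1)\quad(\xi\to\infty).\tag{13}
$$

The proof is in Appendices D and E. Gaussian shapes attain the first limit in Eq. (13). Shapes that rise at once and decay geometrically attain the second.

Inverting Eq. (12) gives the largest reliable rate at a fixed budget $\sigma>0$ per use. As $N\to\infty$,

$$
\mathcal C_N(\sigma)=\ln N-\ln\ln N+\ln\Phi^{-1}(\sigma)+o(1).\tag{14}
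$$

With i.i.d. inputs, the same budget buys at most $\sigma$ nats, however large $N$ is.

*A register of $m$ bits*—Let $N=2^m$, and send $rm$ bits per use, with $0<r<1$ fixed. If all steady states are products over the bits, costs add and information rates are subadditive. By convexity the cost is then at least $m\Sigma_2(r\ln2)$, which is linear in $m$ even for correlated inputs. If the sender controls the energy of each configuration, Theorem 2 gives

$$
\Sigma_N\sim\frac{\pi e^3}{4}\,(rm\ln2)^2\,4^{-(1-r)m}.
$$

For a finite example, take $m=32$, $w=6$ and $k_j\propto e^{-sj^2}$ with $s=10^{-6}$. Equation (10) bounds the gap by $10.85$, which is below $16\ln2\approx11.09$. Sixteen bits per use can thus be sent for $10^{-6}k_b$, whereas i.i.d. inputs need more than $11k_b$.

*Discussion*—The closest results concern independent inputs. Besides Ref. [5], they include the mismatch-cost bound of Ref. [4] and the analysis by Tasnim, Freitas and Wolpert [3] of a symmetric $N$-state channel. Near saturation that channel costs about $\ln(N/g)$, to be compared with the optimum $\ln[(\ln N)/g]$ given by Theorem 2 for large $N$.

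Reference [5] motivates i.i.d. inputs by the statistics of codes that achieve the single-use mutual information [7]. Our pulse trains do not achieve it. Their shortfall is at most the last term of Eq. (10), about one nat at the optimum, and this sacrifice is what removes most of the dissipation.

It was already known that information rates of trajectories can exceed the entropy production [8], and that small steps make a transformation cheap [9]. Lahiri, Sohl-Dickstein and Ganguli [10] bounded the product of estimation precision and squared signal speed by the dissipated power. These works do not give the least cost of a reliable rate. The cubic behavior at low rate is what the theory of universal coding for smooth classes would suggest [11,12]. Estimation of drifting discrete distributions is studied in Ref. [13].

The idea of faint pulses comes from photon counting. Wang and Wornell [14] proved that the Poisson channel with mean photon number $\mathcal E\to0$ carries $\ln(1/\mathcal E)-\ln\ln(1/\mathcal E)+O(1)$ nats per photon, and the constant term for pulse-position modulation appears in Ref. [15]. Their constraint acts on each use separately. Ours couples successive uses, which brings in the pulse shape and requires converses for inputs with arbitrary memory. The predictors in those converses are variants of standard add-constant rules [16].

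We have not optimized the constant in Theorem 1. Our upper bounds use large input alphabets and control of individual energy levels. Restricted control can only raise the cost, while feedback and the dissipation of the controller lie outside this analysis.

---

## End Matter

### Appendix A: Codes and protocols

Let $S(R)$ be the right side of Eq. (2). Choosing one of finitely many protocols at random averages both $\sigma$ and $\mathcal R$, so $S$ is convex. Independent, nearly deterministic inputs show that $S$ is finite below $\ln N$. It is therefore continuous on $(0,\ln N)$.

Moving each $p_t$ by at most $\epsilon\le1/2$ in total variation changes the information per use by at most $2[\epsilon\ln N+H_b(\epsilon)]$, where $H_b$ is the binary entropy. This follows by coupling the readouts and applying Fano's inequality.

In particular, we may mix each $p_t$ with a weight $\epsilon$ of the uniform distribution. By joint convexity this raises the cost of no switch, and it caps each such cost at $\ln(N/\epsilon)$. We may then round to a fine grid. Hence $S$ is unchanged if each $p_t$ takes finitely many values, all strictly positive. We assume this in all lower bounds.

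Take such a protocol with $\mathcal R>R$. Treat its blocks of length $n$ as letters of a finite memoryless channel, and charge each letter for its internal switches plus one worst-case switch. The coding theorem with input costs [17] states that any rate below the mutual information of an input distribution is achievable, at a mean cost arbitrarily close to that of the distribution. Each letter carries at least $n\mathcal R$ nats, so letting $n\to\infty$ gives $\Sigma_N\le S$.

Conversely, take a code of length $n$ and mix its symbols with $\epsilon=1/n$. Concatenate independent random codewords, with a uniformly random offset. This protocol has rate at least $R-o(1)$ by Fano's inequality, and its extra cost is at most $\ln(Nn)/n$. Continuity gives $S\le\Sigma_N$.

### Appendix B: Smoothing and counting

For $a\ge0$ and $v>0$, let

$$
d(a,v)=a\ln\frac av-a+v=(a-v)^2\int_0^1\frac{r\,dr}{rv+(1-r)a}.\tag{B1}
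$$

The integral decreases in $a$. It equals $1/v$ at $a=0$ and $1/(2v)$ at $a=v$. Its value at $a$ is therefore at most twice its value at any point between $a$ and $v$.

Let $z_t\ge0$ be a bounded sequence whose average $\bar z_t$, defined like $\bar p_t$, is positive. Since $z_t-\bar z_{t+1}=\ell(\bar z_t-\bar z_{t+1})$, the preceding remark gives

$$
d(z_t,\bar z_{t+1})\le2\ell^2\,d(\bar z_t,\bar z_{t+1}).\tag{B2}
$$

Joint convexity gives

$$
d(\bar z_t,\bar z_{t+1})\le\ell^{-1}\sum_{j\ge0}(1-1/\ell)^j\,d(z_{t+j},z_{t+j+1}).\tag{B3}
$$

Setting $z_t=p_t(y)$, summing over $y$ and averaging proves Eq. (5).

We turn to the bracket in Eq. (6). For $0<z\le1$ and $0\le\theta\le1$ we have $z^\theta\le1-\theta(1-z)$. Independence then gives $\mathbb E_pz^K\le e^{-\Lambda(1-z)}=\mathbb Ez^P$, where $P$ is Poisson with mean $\Lambda$. The representation

$$
\ln(1+bK)=\int_0^\infty e^{-r}\big(1-e^{-rbK}\big)\frac{dr}r
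$$

yields $\mathbb E_p\ln(1+bK)\ge\mathbb E\ln(1+bP)$.

Put $\zeta=1-e^{-\Lambda}$. Since $\mathbb E(1+P)^{-1}=\zeta/\Lambda$, Jensen's inequality gives $\mathbb E\ln(1+P)\ge\ln(\Lambda/\zeta)$. This settles $b=1$. For $b>1$, use

$$
\ln(1+bP)\ge\ln(1+P)-\ln2+\mathbf 1\{P\ge1\}\ln b .
$$

The bracket is then at most $\ln2+\ln\zeta-\zeta\ln b\le\ln[2/(e\ln b)]$.

### Appendix C: Proof of Theorem 1

In this appendix $C$ denotes universal constants that may change between occurrences.

*Lower bound away from saturation.* Take a protocol with $\mathcal R\ge R$, and put

$$
\xi_0=(1-e^{-g})\xi=\frac{R\sqrt{e^{2R}-1}}N,\qquad \xi_1=\frac{Re^R}N\ge\xi_0 .
$$

Equation (8) with $\ell=1$ always gives

$$
\sigma\ge\ln(e\xi_1/4).\tag{C1}
$$

There are three cases.

- If $R\le2$, use Eqs. (5) and (7) with $u=e^{2R/3}-1$. They give $\sigma\ge Ru^2/(6N^2)\ge\xi_0^2/83$. For the last step, put $z=1+u$. The ratio $6R(e^{2R}-1)/u^2=9(z+1+z^{-1})\,z\ln z/(z-1)$ is increasing, and it is below $83$ at $R=2$.
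- If $R>2$ and $\xi_1\le2$, use Eqs. (5) and (8) with $u=Re^R/2\le N$. Since $\ln u\ge R$, they give $\sigma\ge(1-\ln2)\xi_1^2/8$.
- If $R>2$ and $\xi_1>2$, use Eq. (C1).

In all cases,

$$
\sigma\ge\tfrac1{83}\ln(1+\xi_0^2).\tag{C2}
$$

For $g\ge1/64$ we have $\xi\le65\xi_0$, and the lower bound in Eq. (4) follows.

*Lower bound near saturation.* Let $g<1$ and $\nu=\Pr(Y_0=Y_1)$, and write $D_b$ for the binary relative entropy. Equation (1) and data processing give

$$
\mathbb EH(p_0)\le g,\qquad D_b(\nu\|1/N)\le\ln N-H(Y_0|Y_1)\le g.\tag{C3}
$$

By Pinsker's inequality, $\nu\le1/N+\sqrt{g/2}$.

Let $y^*$ be a most likely state of $p_1$. Since $1-\max p\le H(p)$, we have $\Pr(Y_1\ne y^*)\le g$, and hence $\Pr(Y_0=y^*)\le\nu+g$. Data processing gives $\sigma\ge D_b\big(\Pr(Y_0\ne y^*)\,\|\,\Pr(Y_1\ne y^*)\big)$, so

$$
\sigma\ge\big(1-1/N-\sqrt{g/2}-g\big)\ln(1/g)-\ln2 .\tag{C4}
$$

For $g<1/64$ this is at least $\frac16\ln(1/g)$. Together with Eq. (C2) and $\xi\le2\xi_0/g$, it yields

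$$
\ln(1+\xi^2)\le\ln(1+\xi_0^2)+2\ln(2/g)\le97\sigma .
$$

*Upper bound for $R\le1/36$.* Put $\epsilon=3\sqrt R\le1/2$, $M=\lfloor N/2\rfloor$ and $n=\lceil2M/\epsilon^2\rceil$. Label $2M$ of the states $(i,\pm)$. In each block of length $n$, draw independent fair signs $S_1,\dots,S_M$ and set

$$
p_t(i,\pm)=\frac{1\pm\epsilon S_i\sin(\pi t/n)}{2M}.
$$

A random offset makes this stationary. Bounding relative entropy by the $\chi^2$ divergence gives $\sigma\le2\pi^2\epsilon^2/n^2\le CR^3/N^2$. This is at most $C\ln(1+\xi^2)$, because $\xi$ is bounded in this range.

Let $V_i=\sum_{t=1}^n\sin(\pi t/n)[\mathbf 1\{Y_t=(i,+)\}-\mathbf 1\{Y_t=(i,-)\}]$. Given the signs, its mean is $S_i\epsilon n/(2M)$. Its variance is at most $n/(2M)$, which is at most the squared mean. The Pinsker and Cauchy–Schwarz inequalities give

$$
I(S_i;V_i)\ge\tfrac12\mathbb E\big[\mathbb E(S_i|V_i)^2\big]\ge\frac{(\mathbb ES_iV_i)^2}{2\,\mathbb EV_i^2}\ge\frac14 .
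$$

The signs are independent, so $\mathcal R\ge M/(4n)\ge\epsilon^2/9=R$.

*Upper bound for $R>1/36$.* Use the shape $k_j\propto e^{-sj^2}$. Its mean is zero, so $\kappa(k)=s$. Its entropy $h$ is positive and continuous in $s$, with

$$
h=\tfrac12\ln(\pi e/s)+o(1)\quad(s\to0),\qquad h=O(se^{-s})\quad(s\to\infty).\tag{C5}
$$

Thus $h$ takes every positive value, and

$$
s\le C\ln[1+(e^h-1)^{-2}].\tag{C6}
$$

Since $h+\ln k_0=s\sum_jj^2k_j$ is bounded, $\|k\|_\infty\le C_0e^{-h}$ for a universal $C_0\ge1$. Also $2c(k)=1-\sum_jk_j^2\le\min(1,h)$.

Put $\lambda=\ln(1+C_0e^{R+1})$, so that $1\le\lambda\le CR$. By Eq. (10), the rate is at least $R$ provided that

$$
g-1\le\ln w+h\le g-\frac{\lambda\min(1,h)}{2w}.
$$

The following choices satisfy both conditions.

- If $e^g\ge2e\lambda$, take $w=\lceil\lambda\rceil\le2\lambda$ and $h=g-\ln w-\frac12\ge\frac12$.
- Otherwise take $w=\lceil e^{g-1}\rceil$ and $h=(g-\ln w)/[1+\lambda/(2w)]$. Here $g-\ln w\ge0.3\min(1,g)$ and $1+\lambda/(2w)\le3e\lambda e^{-g}$.

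In either case,

$$
(e^h-1)^{-1}\le\frac{C\lambda}{e^g-1}\le C\xi.\tag{C7}
$$

Equations (C6) and (C7) complete the proof. ∎

### Appendix D: The function $\Phi$

*Large $\xi$.* For every shape, Jensen's inequality gives

$$
\kappa+H=-\sum_jk_j\ln k_{j+1}\ge-\ln\sum_jk_jk_{j+1}\ge-\ln c .
$$

Hence $\Omega\ge-\kappa$ and $\Phi(\xi)\ge\ln(e\xi)$.

The shape $k_j=(1-\delta)\delta^j$, $j\ge0$, has $\kappa=\ln(1/\delta)$ and $c=\delta/(1+\delta)$, and its entropy vanishes as $\delta\to0$. This proves the second limit in Eq. (13) and shows that $\Phi$ is finite.

*Small $\xi$.* Gaussian shapes give the upper bound, by Eq. (C5) and $c\le1/2$.

For the lower bound we use Stam's inequality [18]: an absolutely continuous probability density $\rho$ on $\mathbb R$ with finite $J=\int\rho'^2/\rho$ has differential entropy at least $\frac12\ln(2\pi e/J)$.

Smooth a shape $k$ into $\bar k$ with some $\ell>1$. Summing Eqs. (B2) and (B3) over $t$ gives $\kappa(\bar k)\le\kappa$ and $\sum_td(k_t,\bar k_{t+1})\le2\ell^2\kappa$, where $\kappa=\kappa(k)$. The entropy of $\bar k$ is finite, and

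$$
H(\bar k)\le-\sum_t\bar k_t\ln\bar k_{t+1}\le\ell^{-1}\big[H(k)+2\ell^2\kappa\big]+(1-1/\ell)H(\bar k).
$$

Therefore $H(\bar k)\le H(k)+2\ell^2\kappa$.

Let $\rho$ interpolate $\bar k$ linearly. Gibbs' inequality, against the density equal to $\bar k_{t+1}$ on $[t,t+1)$, bounds its differential entropy by $H(\bar k)+\kappa/2$. Direct integration gives

$$
J=\sum_t\big[d(\bar k_t,\bar k_{t+1})+d(\bar k_{t+1},\bar k_t)\big].
$$

Now $d(v,a)$ is given by Eq. (B1) with the numerator $r$ replaced by $1-r$. Comparing the two integrals shows that $d(v,a)\le\max(1,v/a)\,d(a,v)$. Since $\bar k_t\ge(1-1/\ell)\bar k_{t+1}$, we get $J\le2\kappa/(1-1/\ell)$.

Taking $\ell=\kappa^{-1/3}$ and applying Stam's inequality yields

$$
H(k)\ge\tfrac12\ln(\pi e/\kappa)-O(\kappa^{1/3})\qquad(\kappa\to0).
$$

Pinsker's inequality gives $\|k\|_\infty\le\frac12\sum_t|k_t-k_{t+1}|\le\sqrt{\kappa/2}$, so $c\to1/2$ in the same limit.

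Fix $\epsilon>0$. We have shown that $\Omega\ge\frac12\ln[\pi e/(4\kappa)]-\epsilon$ whenever $\kappa\le\kappa_0(\epsilon)$. For all sufficiently large $\gamma$, every shape therefore obeys

$$
\Omega+\gamma\kappa\ge\tfrac12\ln(\pi e^2\gamma/2)-\epsilon .
$$

For $\kappa\le\kappa_0$ this follows by minimizing over $\kappa$. For $\kappa>\kappa_0$ the left side is at least $(\gamma-1)\kappa_0$.

Average this inequality with $\gamma=2e^{2\epsilon}/(\pi e^3\xi^2)$. The constraint in Eq. (11) then forces $\langle\kappa\rangle\ge1/(2\gamma)$, which proves the first limit in Eq. (13).

Finally, $\Phi$ is nondecreasing and convex as a function of $\ln\xi$. It is finite and positive, and it tends to zero as $\xi\to0$. It is therefore continuous and strictly increasing.

### Appendix E: Proof of Eq. (12)

It suffices to treat sequences $(N,R)$ with $R\to\infty$ and $\xi\to\xi_*\in[0,\infty]$. When $\xi_*<\infty$,

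$$
\xi\sim Re^R/N,\qquad g=\ln(R/\xi)+o(1).\tag{E1}
$$

*Upper bound.* Fix $\epsilon>0$.

If $\xi_*=0$, take the Gaussian shape with $s=(1+\epsilon)\pi e^3\xi^2/4$, and $w=\lceil R/2\rceil$. Then $N\|k\|_\infty/w=O(e^R)$. By Eq. (10), the gap is at most $\ln(R/\xi)-\frac12\ln(1+\epsilon)+o(1)$, which is eventually below $g$.

If $0<\xi_*<\infty$, fix finitely many weighted shapes with $\langle\Omega\rangle\le-\ln(e\xi_*)-\epsilon$ and $\langle\kappa\rangle\le\Phi(e^\epsilon\xi_*)+\epsilon$. For each, take $w=\lceil c(k)\ln N\rceil$, and mix the resulting protocols. The gap is at most $\ln\ln N+1+\langle\Omega\rangle+o(1)$. Since $\ln N\sim R$, this is eventually below $g$.

If $\xi_*=\infty$, the construction of Appendix C has $s\le(1+o(1))\ln\xi$, by Eqs. (C5) and (C7).

*Lower bound for $\xi_*=\infty$.* If $g\ge1$, Eq. (C1) gives $\sigma\ge\ln\xi-O(1)$. If $g<N^{-1/2}$, Eq. (C4) and $\xi\le(\ln N)/g$ give $\sigma\ge(1-o(1))\ln\xi$.

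In the remaining range, Eq. (C3) implies $\nu\ln(N\nu/e)\le g$, and hence $\nu\le4g/\ln N$ for large $N$. By Jensen's inequality,

$$
\sigma+\mathbb EH(p_0)=-\mathbb E\ln p_1(Y_0)\ge-\ln\nu .
$$

Thus $\sigma\ge\ln(\xi/4)-1$.

*Lower bound for $\xi_*<\infty$.* Take protocols with $\mathcal R\ge R$ and $\sigma\sim\Sigma_N(R)$. By Theorem 1, $\sigma$ has order $\xi^2$. We will extract from them a competitor in Eq. (11). Set

$$
A=R-2\ln R,\qquad\alpha=\sqrt\sigma,\qquad T=\frac2{e^\alpha-1},\qquad L=\lceil R^2T\rceil .
$$

Then $T$ has order $1/\xi$. Both $Le^A/N$ and $AT/L$ are $O(1/R)$.

**Step 1: a bound for one block.** For $1\le t\le L$, write $p_t(y)=m_yf_y(t)$, where $f_y$ is a probability distribution on the block. Let $K_y$ count the readouts in the block that equal $y$. Predict each readout with probability proportional to $1+ie^A$, where $i$ is the number of its earlier appearances in the block. Since $L\bar H\le H(Y_1,\dots,Y_L)$,

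$$
LR\le L\ln(N+Le^A)+\mathbb E\sum_ym_y\Big[\ln m_y-\frac{\mathbb E_p\psi(K_y)}{m_y}-H(f_y)\Big],\tag{E2}
$$

where

$$
\psi(K)=\sum_{i=1}^{K-1}\ln(1+ie^A)\ \ge\ A(K-1)^++\max(0,\,K\ln K-2K).
$$

**Step 2: a bound for one state.** Drop the index $y$. Put $c=c(f)$, $\hat c=\max(c,e^{-3}/A)$ and $A'=A-2\sqrt A$. We claim that, for $A$ above a universal threshold,

$$
G\equiv\ln m-\frac{\mathbb E_p\psi(K)}m\le-\ln(eA'\hat c).\tag{E3}
$$

Given the inputs, $K$ counts successes in independent trials with probabilities $mf(t)$. Let $t_*$ maximize $f$, and let $\mu=mc$. The trials other than $t_*$ have total mean $m[1-f(t_*)]\le2\mu$.

For each pair $i<j$, consider the event that trials $i$ and $j$ succeed and all trials outside $\{i,j,t_*\}$ fail. These events are disjoint, so

$$
\mathbb E_p(K-1)^+\ge m\mu(1-2\mu).\tag{E4}
$$

If $\mu\le A^{-1/2}$, this gives $G\le\ln m-A'mc\le-\ln(eA'c)$.

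If $\mu>A^{-1/2}$, retain each success independently with probability $\theta=A^{-1/2}/\mu$. The retained count $K'$ satisfies $\mathbb E_p(K'-1)^+\le\theta\,\mathbb E_p(K-1)^+$. Applying Eq. (E4) to $K'$ gives $A\,\mathbb E_p(K-1)^+\ge m(\sqrt A-2)$. Together with $\mathbb E_pK\ln K\ge m\ln m$, this yields $G\le4-\sqrt A\le-\ln(eA'c)$.

The inequality $\mathbb E_pK\ln K\ge m\ln m$ also gives $G\le2$ in every case. This allows us to replace $c$ by $\hat c$, and proves the claim.

Combining Eqs. (E1)–(E3),

$$
\frac1L\,\mathbb E\sum_ym_y\big[H(f_y)+\ln\hat c_y\big]\le-\ln(e\xi)+o(1).\tag{E5}
$$

**Step 3: completing the pulses.** Extend the block profile $p_t(y)$ by $p_L(y)e^{-\alpha(t-L)}$ for $t>L$, and by $p_1(y)e^{-\alpha(1-t)}$ for $t<1$. This adds a mass $T_y$, with $\sum_yT_y=T$. Let $M_y=m_y+T_y$, and let $k^y$ be the extended profile divided by $M_y$.

Average these shapes over the inputs and over $y$, with weights $M_y/(L+T)$. Only finitely many shapes occur. After summation over $y$, the two tails contribute exactly $\alpha$ to the cost, so

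$$
\langle\kappa\rangle=\frac{(L-1)\sigma+\alpha}{L+T}\le\sigma .\tag{E6}
$$

The inequality holds because $(1+T)\sigma=\alpha^2\coth(\alpha/2)\ge\alpha$.

The normalized tails have entropy at most $\ln(1/\alpha)+O(1)=-\ln\xi+O(1)$. The grouping rule for entropy and the concavity of $H_b$ give

$$
\sum_yM_yH(k^y)\le\sum_ym_yH(f_y)+T[-\ln\xi+O(1)]+(L+T)H_b\Big(\frac T{L+T}\Big).
$$

Since $2c$ is the probability that two independent samples differ, $c(k^y)\le\hat c_y+T_y/M_y$. Using $e^{-3}/A\le\hat c_y\le1$, we obtain

$$
\sum_yM_y\ln c(k^y)\le\sum_ym_y\ln\hat c_y+e^3AT .
$$

Add the last two inequalities, take expectations, and apply Eq. (E5) and $AT/L\to0$. The result is $\langle\Omega\rangle\le-\ln(e\xi)+o(1)$. By Eqs. (11) and (E6) and Appendix D,

$$
\sigma\ge\Phi\big(\xi e^{-o(1)}\big)=(1-o(1))\,\Phi(\xi).\qquad∎
$$

---

### References

[1] R. Landauer, Science **272**, 1914 (1996).

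[2] S. J. Bryant and B. B. Machta, Phys. Rev. Lett. **131**, 068401 (2023).

[3] F. Tasnim, N. Freitas, and D. H. Wolpert, *Entropy production in communication channels*, arXiv:2302.04320.

[4] A. Yadav and D. H. Wolpert, *Minimal thermodynamic cost of communication* (2025).

[5] N. Freitas, P. E. Harunari, and M. Esposito, *Thermodynamic efficiency of communication channels*, arXiv:2609.25934.

[6] M. Esposito and C. Van den Broeck, Phys. Rev. Lett. **104**, 090601 (2010).

[7] S. Shamai and S. Verdú, IEEE Trans. Inf. Theory **43**, 836 (1997).

[8] A. C. Barato, D. Hartich, and U. Seifert, Phys. Rev. E **87**, 042104 (2013).

[9] J. Nulton, P. Salamon, B. Andresen, and Q. Anmin, J. Chem. Phys. **83**, 334 (1985).

[10] S. Lahiri, J. Sohl-Dickstein, and S. Ganguli, *A universal tradeoff between power, precision and speed in physical communication*, arXiv:1603.07758.

[11] D. Haussler and M. Opper, Ann. Statist. **25**, 2451 (1997).

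[12] J. Mourtada, *Universal coding, intrinsic volumes, and metric complexity*, arXiv:2303.07279.

[13] A. Mazzetto and E. Upfal, *Nonparametric density estimation under distribution drift*, arXiv:2302.02460.

[14] L. Wang and G. W. Wornell, *A refined analysis of the Poisson channel in the high-photon-efficiency regime*, arXiv:1401.5767.

[15] M. Jarzyna and K. Banaszek, *Efficiency of optimized pulse position modulation with noisy direct detection*, arXiv:1709.00030.

[16] R. E. Krichevsky and V. K. Trofimov, IEEE Trans. Inf. Theory **27**, 199 (1981).

[17] I. Csiszár and J. Körner, *Information Theory: Coding Theorems for Discrete Memoryless Systems*, 2nd ed. (Cambridge University Press, 2011), Ch. 6.

[18] A. J. Stam, Inf. Control **2**, 101 (1959).
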